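\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=2.5cm]{geometry}
\allowdisplaybreaks[1]
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Poi}{Poi}
\DeclareMathOperator{\Bin}{Bin}
\DeclareMathOperator{\Hel}{Hel}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\lel}{\preccurlyeq}
\newcommand{\gel}{\succcurlyeq}

\title{Testing and Estimating the Distinct Transition Probabilities\\ of a Markov Chain without Mixing Assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Likelihood Ratio Test (LRT) and penalized likelihood look for equal transition probabilities by comparing entries of an estimated transition matrix. With $m$ states, estimating that matrix takes order $m^2$ observations. We show that far fewer are needed to decide whether the entries share a few common values, and to estimate those values. Fix $k\ge2$, and measure accuracy by the $\ell_1$ error of rounding the entries to $k$ values, with each row weighted by its observed frequency. At a fixed accuracy and up to logarithmic factors, one trajectory of length $m^{2-2/\max\{2k,\,4k-5\}}$ suffices to test whether the matrix has at most $k$ distinct entries. If it has, length $m^{2-2/\max\{2k-1,\,4k-7\}}$ suffices to estimate them. The method runs in polynomial time and applies to every finite chain from every initial state, with no mixing, irreducibility or separation condition. For small target error and infinitely many $m$, we prove lower bounds that match these lengths, and their dependence on the accuracy, up to logarithmic factors. We also show that the LRT of the same hypothesis has vanishing worst-case power at all lengths $N$ with $m\log m\ll N\ll m^2$.
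\end{abstract}

\section{Introduction}
Transition matrices are used to describe disease progression, prices, language and DNA. Their classical analysis rests on Maximum Likelihood Estimation (MLE) and on the chi-square limit of the LRT \cite{AG,Bil}. When many transitions have the same probability, a large matrix contains only a few numerical parameters. Zhou, Gao, Chen and Shi \cite{ZGCS} asked how to discover such equalities when they may occur anywhere in the matrix. They pointed out that the number of equality hypotheses makes the LRT impractical for large chains. As a replacement they proposed McALasso, an adaptive lasso \cite{Zou} on all differences of entries, and studied it for a fixed number of states.

Fusion penalties have a well developed theory in regression \cite{BR,KFW,SST}, and they have been used to merge whole rows of a transition matrix \cite{MLM}. Their selection guarantees concern samples large enough to place each parameter in its group. For a general dense chain, even estimating the matrix takes order $m^2$ steps \cite{WK,MA}. Two questions come before the assignment of entries to groups. Does \emph{any} equality hypothesis with at most $k$ classes hold? If so, what are the common values? This paper determines, up to logarithmic factors, how long a trajectory these questions require.

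For independent observations, related questions are treated through moments. Valiant and Valiant \cite{VV} estimate the unordered probabilities of a distribution on $n$ points from order $n/\log n$ samples. Batu and Canonne \cite{BC} introduced the problem of testing whether all positive probabilities are equal. Diakonikolas, Kane and Stewart \cite{DKS} found its optimal sample size, using a nonnegative polynomial that vanishes at the permitted values. This is the closest earlier testing problem. Squared polynomials also underlie Lindsay's characterization of mixtures with $k$ atoms \cite{Lin}, and the role of $2k-1$ moments in estimating such mixtures is known \cite{HK,WY}. We use these ideas. Our lower bounds also use moment matching \cite{Val,WY}, and the device of hiding small probabilities behind large ones from closeness testing \cite{Val,CDVV}.

Results for independent observations are usually carried over to a chain by waiting until each state has been visited a prescribed number of times. This brings a mixing or cover time into the bound \cite{WK,CDL,HJL}. Such dependence has been removed for identity testing of symmetric chains \cite{DDG,CB}, and recently for estimation of the whole matrix, at a quadratic length for dense chains \cite{MA}. Our problem has a further difficulty. A single row contains too little information, so weak evidence must be pooled over many rows. But the number of observations from a row depends on the observations themselves, and the resulting biases can add up faster than the noise. We cannot center each count at its own mean, because the null hypothesis does not say which value belongs to which entry.

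We propose a polynomial method on Markov chains (McPoly), which rests on two observations. First, if the path is cut into $K$ windows, different windows can be treated as independent at the price of a factor $m^K$ in probability. Second, short windows are needed only for states that are visited in bursts, and a resolvent identity shows that such states have few relevant successors. The saving in the number of entries pays for the additional windows at every time scale.

Section~\ref{sec:basic} reviews the MLE and proves a limitation of the LRT. Section~\ref{sec:method} defines McPoly and states its guarantees and the lower bounds. Section~\ref{sec:num} compares the resulting exponents. All proofs are in the Appendix.

\section{Estimation and testing for a Markov chain}\label{sec:basic}
\subsection{Maximum Likelihood Estimation}
Let $X_0,\dots,X_N$ be a homogeneous Markov chain on $[m]=\{1,\dots,m\}$ with transition matrix $P=(p_{ij})$, where $m,N\ge2$. The initial distribution is arbitrary. Let $n_{ij}$ count the times $s<N$ with $(X_s,X_{s+1})=(i,j)$, and let $n_i=\sum_jn_{ij}$. The log-likelihood and the MLE are
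\[
\ell(P)=\sum_{i,j}n_{ij}\log p_{ij},\qquad \hat p_{ij}=n_{ij}/n_i\quad(n_i>0).
\]
If $N=o(m^2)$, all but a vanishing fraction of the counts are zero. Most ties in $\hat P$ are then ties between unobserved transitions.

\subsection{Likelihood Ratio Test}
Throughout, $k\ge2$ is fixed. The letters $c,C$ denote positive constants that depend only on $k$ and may change from line to line. Let $\mathcal P_k$ be the set of $m\times m$ stochastic matrices with at most $k$ distinct entries, where zero counts as a value. Thus $\mathcal P_k$ is the union of all equality hypotheses of \cite{ZGCS} with at most $k$ classes, with zero entries also allowed.

\begin{definition}
For a nonempty finite set $A\subset[0,1]$, the rounding error of $A$ and the best rounding error with $k$ values are
\[
\Delta(A)=\sum_{i=1}^m\frac{n_i}{N}\sum_{j=1}^m\dist(p_{ij},A),\qquad \Delta_k=\min_{|A|\le k}\Delta(A).
\]
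\end{definition}

Some weighting is needed, since a chain may never visit some of its rows. For an irreducible chain the weights $n_i/N$ converge to the stationary distribution. If all rows are rearrangements of one vector, $\Delta(A)$ is not random. The rounded matrix is not required to be stochastic.

Suppose that computation were free. The smallest LRT statistic over all hypotheses with at most $k$ classes is
\[
\Gamma_k=2\Big\{\ell(\hat P)-\sup_{Q\in\mathcal P_k}\ell(Q)\Big\}.
\]
No choice of critical value makes it a reliable test in the following range.

\begin{proposition}\label{prop:lrt}
Let $m\to\infty$ with $N/(m\log m)\to\infty$ and $N/m^2\to0$. There are stationary chains $P_0\in\mathcal P_2$ and $P_1$, with all entries at least $1/(2m)$, such that $\Delta_k\ge c$ under $P_1$ and
\[
\PP_{P_0}(\Gamma_k\ge cN)\to1,\qquad \Gamma_k/N\to0\ \text{in probability under }P_1 .
\]
Hence a test that rejects when $\Gamma_k$ exceeds a nonrandom critical value, and has a fixed level below one on $\mathcal P_k$, has power tending to zero against $P_1$.
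\end{proposition}

\section{Polynomial Methods}\label{sec:method}
\subsection{Objective}
We seek a procedure that meets two objectives for all chains.
\begin{itemize}
\item \textbf{Testing.} It should rarely reject when $P\in\mathcal P_k$. For every $P$, the event that it does not reject although $\Delta_k>\varepsilon$ should be rare.
\item \textbf{Estimation.} When $P\in\mathcal P_k$, it should return a set $\hat A$ of at most $k$ values with $\Delta(\hat A)\le\varepsilon$.
\end{itemize}
The same construction serves both, with degree $D=2k$ for testing and $D=2k-1$ for estimation. The required length will be
\begin{equation}\label{eq:rate}
R_D(m,\varepsilon)=\frac{m^{2-2/D}}{\varepsilon^2}+\frac{m^{2-2/H}}{\varepsilon^{1+1/H}},\qquad H=\max\{D,\,2D-5\}.
\end{equation}

\subsection{Polynomial Statistic}
We search over values instead of partitions. A \emph{candidate} is a tuple $A=(a_1\le\dots\le a_k)$ of multiples of $1/(mN)$ in $[0,1]$ with $a_1\le1/m\le a_k$. We also regard $A$ as a set. A \emph{root list} for $A$ is a vector $\beta\in(A\cup\{-a_k\})^D$ in which every element of $A$ occurs. The polynomial $\prod_r(p-\beta_r)$ vanishes on $A$. We estimate its factors from different parts of the path.

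Let $\mathcal D=\{1,2,4,\dots\}\cap[1,N]$. For each $w\in\mathcal D$, divide the times $0,\dots,N-1$ into $K=\lceil N/w\rceil$ consecutive windows of length $w$, the last possibly shorter. Give each window a uniformly random colour in $\{0,1,\dots,D\}$, independently of everything else. The transition $(X_s,X_{s+1})$ has the colour of time $s$.

Now fix $w,t\in\mathcal D$. For each state $i$ and colour $r$, keep the first $t$ transitions of colour $r$ that leave $i$, or all of them if there are fewer. Let $Y^r_{ij}$ be the number of kept transitions from $i$ to $j$, and put
\[
f_i^r=\frac1t\sum_jY_{ij}^r\in[0,1],\qquad G=\{i:f_i^0=1\}.
\]
Colour $0$ selects the rows and normalizes the factors. The statistic is
\begin{equation}\label{eq:T}
T=\sum_{i\in G}\sum_{j=1}^m\ \prod_{r=1}^D\frac{Y^r_{ij}-f_i^r\,t\beta_r}{W^r_{ij}},\qquad W_{ij}^r=|Y^0_{ij}-t\beta_r|+\sqrt{1+Y^0_{ij}} .
\end{equation}
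We do not require that a row supplies $t$ transitions in the other colours. The scale of the noise is described by
\[
b=\min\{1,ta_k\},\qquad \nu=|G|\min\{m,t\},\qquad \sigma^2=\nu\, b^{D-1}.
\]
The dependence of these quantities on $w,t,A,\beta$ is suppressed.

\subsection{Adaptive Windows}
Let $L=C_1\log(mN)$, where $C_1$ is a large constant; in particular $L\ge D+1$. Call a state $i$ \emph{active} if $n_i\ge2L$. For an active state, let $w_i$ be the largest $w\in\mathcal D$ such that no window of that scale contains more than $n_i/L$ departures from $i$. Let $t_i$ be the largest element of $\mathcal D$ not exceeding $n_i/(2D+2)$. Define
\[
I=I_{w,t}=\{i\text{ active}:(w_i,t_i)=(w,t)\}.
\]

\medskip\noindent\textbf{McPoly:} accept a candidate $A$ if, for all $w,t\in\mathcal D$,
\begin{align}
&\min_{a\in A}\Big|\sqrt{Y^0_{ij}}-\sqrt{ta}\Big|\le3L&&\text{for all }i\in G,\ j\in[m],\label{c1}\\
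&|T|\le L^{C_2}\big(\sqrt K\,\sigma+K\big)&&\text{for all root lists for }A,\label{c2}\\
&\min\{t|I|/w,\ tma_1\}\le8L^2.\label{c3}
\end{align}
Reject $\mathcal P_k$ if no candidate is accepted. Otherwise return an accepted candidate $\hat A$ with the smallest value of $a_k$.

\medskip
Condition \eqref{c1} excludes large errors in single entries, and \eqref{c2} detects the accumulation of small errors. Condition \eqref{c3} expresses that a chain whose entries are all appreciable cannot have many states visited in bursts. The constants $C_1,C_2$ depend only on $k$ and are fixed in the proof. The procedure does not use $\varepsilon$, and it takes $(mN)^{k+O(1)}$ arithmetic operations for fixed $k$.

\begin{theorem}\label{thm:main}
For each fixed $k\ge2$ there are constants $C_1,C_2,C$ such that the following holds for all $m,N\ge2$, every stochastic matrix $P$, every initial distribution and every $\varepsilon\in(0,1)$.
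\begin{itemize}
\item \textbf{Validity.} Let $D=2k$ or $D=2k-1$. If $P\in\mathcal P_k$, McPoly rejects with probability at most $1/N$.
\item \textbf{Power.} Let $D=2k$ and $N\ge C\,R_{2k}(m,\varepsilon)\log^C(2m/\varepsilon)$. With probability at least $1-1/N$, every accepted candidate satisfies $\Delta(A)\le\varepsilon$. In particular,
\[
\PP(\text{McPoly does not reject, and }\Delta_k>\varepsilon)\le1/N.
\]
\item \textbf{Estimation.} Let $D=2k-1$, $P\in\mathcal P_k$ and $N\ge C\,R_{2k-1}(m,\varepsilon)\log^C(2m/\varepsilon)$. With probability at least $1-1/N$, McPoly returns $\hat A$ with $\Delta(\hat A)\le\varepsilon$.
\end{itemize}
\end{theorem}

The chain may be reducible, periodic or arbitrarily slow. The classes may have any sizes, and their values may be arbitrarily close.

\subsection{Optimal Trajectory Length}
Let $\mathcal Q$ be the set of stochastic matrices whose entries are at least $1/(4m)$ and whose rows are rearrangements of one vector. A chain in $\mathcal Q$ is within total variation $(3/4)^s$ of stationarity after $s$ steps, and its rounding errors are not random.

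\begin{theorem}\label{thm:lower}
For each fixed $k\ge2$ there are $c,\varepsilon_0,m_0>0$ such that the following holds. Let $D\in\{2k-1,2k\}$, let $m\ge m_0$ be a multiple of $D(D-2)$, let $0<\varepsilon\le\varepsilon_0$, and let $N\le cR_D(m,\varepsilon)$. Fix any initial state.
\begin{itemize}
\item \textbf{Testing} ($D=2k$). Every test either rejects with probability above $1/3$ for some $P\in\mathcal Q\cap\mathcal P_k$, or fails to reject with probability above $1/3$ for some $P\in\mathcal Q$ with $\Delta_k>\varepsilon$.
\item \textbf{Estimation} ($D=2k-1$). Every estimator with $|\hat A|\le k$ has $\PP(\Delta(\hat A)>\varepsilon)>1/3$ for some $P\in\mathcal Q\cap\mathcal P_k$.
\end{itemize}
\end{theorem}

For chains with at most $m$ states, large $m$ and small $\varepsilon$, the two minimax lengths are therefore $R_{2k}$ and $R_{2k-1}$ up to logarithmic factors. Up to those factors, arbitrary chains are no harder than chains that mix in a bounded number of steps.

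\section{Numerical Comparison}\label{sec:num}
Table~\ref{tab} evaluates the exponent of $m$ in \eqref{eq:rate}. It contains no simulated values.

\begin{table}[h]
\centering
\caption{Exponent of $m$ in the optimal trajectory length at a small fixed $\varepsilon$}\label{tab}
\begin{tabular}{l|cccc}
\toprule
\textbf{Task}&$k=2$&$k=3$&$k=4$&$k=5$\\\midrule
Testing&$3/2$&$12/7$&$20/11$&$28/15$\\
Estimating the values&$4/3$&$8/5$&$16/9$&$24/13$\\
\bottomrule
\end{tabular}
\end{table}

The first term of \eqref{eq:rate} comes from matrices whose entries are all of order $1/m$. It alone would give the testing exponents $3/2$, $5/3$, $7/4$ and $9/5$. From $k=3$ onwards a harder configuration exists. One value is spent on transitions that are each seen about once, and their fluctuations conceal the information about the remaining values. For estimation, this configuration gives the larger exponent from $k=4$ onwards.

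\section{Conclusion}
For fixed $k$, all equality hypotheses with at most $k$ classes can be tested together in polynomial time, and the common values can be estimated. At a fixed accuracy, this is possible from a trajectory that misses almost every transition, and no assumption on the dynamics is needed. The lengths are optimal up to logarithmic factors.

The method does not assign individual entries to classes. It tells us whether a model with $k$ values fits, in the sense of the rounding error, and which values to use. We have not optimized the logarithmic factors, and the thresholds are too conservative for small chains. It remains open whether any logarithmic factor is necessary, and how the answer changes when $k$ grows with $m$.

\appendix
\section{Appendix}
\textbf{Proof of Theorem \ref{thm:main}.}
Write $x\lel y$ if $x\le L^Cy$. Since $L\ge2$, this notation absorbs constants. For a pair $(w,t)$ and a cell $e=(i,j)$, put
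\[
\lambda_e=tp_{ij},\qquad f_e^r=f_i^r,\qquad M_e^r=Y_e^r-f_e^r\lambda_e,\qquad \delta_e=t\dist(p_{ij},A).
\]
We shall exclude at most $(mN)^C$ events, each of probability at most $Ce^{-cL}$. Choose $C_1$ so that their union has probability at most $1/N$. ``With high probability'' means outside this union.

We use Freedman's inequality \cite{Fre} in the following form. Suppose that a martingale starts at zero, has increments bounded by $B$ in absolute value, and has final value $M$ and predictable variation $V$. Then, for $u,v>0$,
\begin{equation}\label{eq:fre}
\PP\big(|M|>\sqrt{2uv}+Bu,\ V\le v\big)\le2e^{-u}.
\end{equation}
Given the colours, whether a transition is kept is decided before its endpoint is drawn. Hence $M_e^r$ is the final value of a martingale with increments bounded by $1$ and predictable variation at most $\lambda_e$. With high probability, for all $w,t,e,r$,
\begin{equation}\label{eq:cell}
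|M_e^r|\le L\sqrt{1+\lambda_e}.
\end{equation}
For $e\in G\times[m]$ we have $f_e^0=1$, and \eqref{eq:cell} gives
\begin{equation}\label{eq:W}
\big|\sqrt{Y^0_e}-\sqrt{\lambda_e}\big|\le2L,\qquad W_e^r\lel|\lambda_e-t\beta_r|+\sqrt{1+\lambda_e}\lel W_e^r .
\end{equation}
If $A$ satisfies \eqref{c1}, then $\sqrt{\lambda_e}$ is within $5L$ of $\sqrt{ta}$ for some $a\in A$. Therefore, on $G\times[m]$,
\begin{equation}\label{eq:crude}
\delta_e\lel\sqrt{1+\lambda_e},\qquad\text{and if }b<1\text{ then }\lambda_e\lel1\text{ and }Y_e^r\lel1\text{ for all }r.
\end{equation}

The first lemma allows the coefficients of a martingale sum to depend on both the past and the future, provided that they use other colours.

\begin{lemma}\label{lem:dec}
Fix $w,t$ and a colour $r$. Let $(\gamma_e)$ be a fixed function of the counts $Y^q$, $q\ne r$. With probability at least $1-e^{-L}$,
\[
\Big|\sum_e\gamma_eM_e^r\Big|\le C\Big(KL\sum_e\gamma_e^2f_e^r\lambda_e\Big)^{1/2}+CKL\|\gamma\|_\infty .
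\]
\end{lemma}
\begin{proof}
Condition on the colours. Cut the path into $K$ pieces, one for each window, so that consecutive pieces share an endpoint. All quantities in the lemma are defined for any $K$ pieces of these lengths, whether or not their endpoints agree. For $x\in[m]^K$, let $\PP_x$ be the law of $K$ independent pieces with transition matrix $P$, started at $x_1,\dots,x_K$. The probability of a path is at most the $\PP_x$-probability of its pieces, where $x$ lists their starting states. Thus every event $\mathcal B$ concerning the pieces satisfies
\[
\PP(\mathcal B)\le\sum_{x\in[m]^K}\PP_x(\mathcal B).
\]

Under $\PP_x$, condition on the pieces whose colour is not $r$. This fixes $\gamma$, which we may assume is nonzero, and does not change the law of the remaining pieces. Reveal their transitions in order. Then $\sum_e\gamma_eM_e^r$ is the final value of a martingale with increments bounded by $2\|\gamma\|_\infty$. Its predictable variation is at most $V=\sum_e\gamma_e^2f_e^r\lambda_e\le N\|\gamma\|_\infty^2$.

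Apply \eqref{eq:fre} with $u=2KL$ and $v=2^l\|\gamma\|_\infty^2$, for $0\le l\le\lceil\log_2N\rceil$. The smallest such $v\ge V$ is at most $2V+\|\gamma\|_\infty^2$. The stated bound therefore fails with $\PP$-probability at most $2m^K(\log_2N+2)e^{-2KL}\le e^{-L}$.
\end{proof}

Define the signal and its absolute version by
\[
S=\sum_{e\in G\times[m]}\prod_{r=1}^D\frac{f_e^r(\lambda_e-t\beta_r)}{W_e^r},\qquad
S^+=\sum_{e\in G\times[m]}\prod_{r=1}^D\frac{f_e^r|\lambda_e-t\beta_r|}{W_e^r}.
\]

\begin{lemma}\label{lem:dev}
With high probability, for all $w,t$, all candidates satisfying \eqref{c1} and all their root lists,
\[
|T-S|\lel\sqrt K\,\sigma+\sqrt{KS^+}+K .
\]
The implied exponent does not depend on $C_2$.
\end{lemma}
\begin{proof}
All sums are over $G\times[m]$, and all coefficients are set to zero elsewhere. Telescoping gives $T-S=\sum_{r=1}^D\sum_e\gamma_e^rM_e^r$, where
\[
\gamma_e^r=\frac1{W_e^r}\prod_{1\le q<r}\frac{Y_e^q-f_e^qt\beta_q}{W_e^q}\prod_{q>r}\frac{f_e^q(\lambda_e-t\beta_q)}{W_e^q}.
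\]
This array does not use colour $r$. By \eqref{eq:cell} and \eqref{eq:W}, $|\gamma_e^r|\lel(1+\lambda_e)^{-1/2}$. By Lemma~\ref{lem:dec}, it suffices to prove
\begin{equation}\label{eq:var}
V_r:=\sum_e(\gamma_e^r)^2f_e^r\lambda_e\lel\sigma^2+S^++K.
\end{equation}
If $b=1$, then $V_r\lel\sum_e\lambda_e/(1+\lambda_e)\le\nu=\sigma^2$.

Suppose that $b<1$. Then $|t\beta_q|\le b$. Also $t<m$, so $\sum_e\lambda_e=t|G|=\nu$. From \eqref{eq:crude} and $W_e^q\ge1$,
\[
V_r\lel\sum_ef_e^r\lambda_e\prod_{1\le q<r}(Y_e^q+f_e^qb)\prod_{q>r}f_e^q(\lambda_e+b).
\]
We replace $Y_e^q$ by $f_e^q\lambda_e$, for $q=r-1,\dots,1$ in turn. At each step the coefficient $\gamma'_e$ of $Y_e^q+f_e^qb$ does not use colour $q$, and $0\le\gamma'_e\lel1$. Lemma~\ref{lem:dec} and $2\sqrt{xy}\le x+y$ give
\[
\sum_e\gamma'_eY_e^q\lel\sum_e\gamma'_ef_e^q\lambda_e+K.
\]
After these steps,
\[
V_r\lel\sum_e\Big(\prod_{q=1}^Df_e^q\Big)\lambda_e(\lambda_e+b)^{D-1}+K.
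\]
Cells with $\lambda_e\le2b$ contribute at most $3^{D-1}\sigma^2$. For the other cells, $|\lambda_e-t\beta_q|\ge\lambda_e/2$ and $W_e^q\lel1$, so their contribution is $\lel S^+$. This proves \eqref{eq:var}. In all, Lemma~\ref{lem:dec} was applied to at most $(mN)^C$ fixed functions, indexed by $w,t,A,\beta,r,q$.
\end{proof}

The next lemma shows that states requiring short windows have few relevant successors.

\begin{lemma}\label{lem:burst}
With high probability, the following hold for all $w,t$ and $I=I_{w,t}$.
\begin{enumerate}
\item[(a)] For $i\in I$, we have $f_i^r=1$ for all $r=0,\dots,D$. If $I$ is nonempty, then $t\le2Lw$.
\item[(b)] There is a set $E_0\subset I\times[m]$ such that
\[
|E_0|\le4L^2mw/t,\qquad \sum_{j:(i,j)\notin E_0}\lambda_{ij}\le2L^2\quad\text{for every }i\in I.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
Condition on the path and fix an active state $i$. At scale $w_i$, the number of departures from $i$ with a given colour is a sum of independent variables in $[0,n_i/L]$, with mean $n_i/(D+1)$. By the Chernoff bound it is less than $t_i$ with probability at most $e^{-L/(8D+8)}$. This proves the first assertion of (a).

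By maximality of $w_i$, some interval of at most $2w_i$ times contains more than $n_i/L$ departures from $i$. If $2w_i>N$, the whole path is such an interval. This proves the second assertion. It also shows that some visit to $i$ is followed by at least $n_i/(2L)$ returns within $2w_i$ steps.

For (b), let $\tau_i$ and $\tau_i^+$ be the first times $s\ge0$ and $s\ge1$ at which $X_s=i$. With $e^{-\infty}=0$, define the nonrandom quantities
\[
\psi(j,i)=\E_je^{-\tau_i/w},\qquad \phi_i=1-\E_ie^{-\tau_i^+/w}>0.
\]
Fix $i,w$ and a time $s$, and let $g=\lceil L/\phi_i\rceil$. By the strong Markov property and Markov's inequality, the probability that $X_s=i$ and the next $g$ returns occur within $2w$ steps is at most $e^2(1-\phi_i)^g\le e^{2-L}$. Excluding these events gives $n_i/(2L)\le L/\phi_i$ for $i\in I$. Hence
\begin{equation}\label{eq:phi}
\phi_i\le L^2/t\qquad(i\in I).
\end{equation}

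Set $E_0=\{(i,j):i\in I,\ \psi(j,i)\ge1/2\}$. Decomposition at the successive visits to $i$ gives $\sum_{s\ge0}e^{-s/w}P^s(j,i)=\psi(j,i)/\phi_i$. Summing over $i$,
\[
\sum_i\frac{\psi(j,i)}{\phi_i}=\frac1{1-e^{-1/w}}\le2w.
\]
By \eqref{eq:phi}, each column contains at most $4L^2w/t$ cells of $E_0$. Finally, conditioning on the first step,
\[
\phi_i=1-e^{-1/w}\sum_jp_{ij}\psi(j,i)\ge\sum_jp_{ij}\{1-\psi(j,i)\}\ge\frac12\sum_{j:(i,j)\notin E_0}p_{ij}
\]
for $i\in I$. Multiplying by $2t$ and using \eqref{eq:phi} completes the proof.
\end{proof}

From now on we work on the event where \eqref{eq:cell} and Lemmas~\ref{lem:dev} and~\ref{lem:burst} hold. The rest of the argument is deterministic.

We first prove \textbf{validity}. Let $P\in\mathcal P_k$. Round its values down to multiples of $1/(mN)$, and repeat a value if necessary, to obtain a $k$-tuple $A^\circ$. It is a candidate, because $\min p_{ij}\le1/m\le\max p_{ij}$ and $1/m$ lies on the grid. Since $\delta_e\le t/(mN)\le1$, condition \eqref{c1} follows from \eqref{eq:W}.

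Every root list contains the point of $A^\circ$ nearest to $p_{ij}$. Its factor in $S^+$ is at most $\delta_e$, and the other factors are $\lel1$. Thus $S^+\lel|G|t/N\le1$. Lemma~\ref{lem:dev} gives \eqref{c2} for a sufficiently large $C_2$, which we now fix.

If $t|I|/w>8L^2$, then more than half of $I\times[m]$ lies outside $E_0$. All entries of $P$ are at least $a_1^\circ$, so Lemma~\ref{lem:burst}(b) gives $ta_1^\circ m|I|/2\le2L^2|I|$. Thus \eqref{c3} holds, and $A^\circ$ is accepted.

For the other two assertions, put $J=(H+1)/2=\max\{(D+1)/2,\,D-2\}\ge2$ and
\[
\Psi=\sqrt N\,m^{1-1/D}+m^{2-2/J}N^{1/(2J)}.
\]

\begin{lemma}\label{lem:dist}
Let $A$ be accepted. Suppose that it has a root list with at least two coordinates in $\{a_k,-a_k\}$ such that $\prod_r(p_{ij}-\beta_r)\ge0$ for all $i,j$. Then $N\Delta(A)\lel\Psi$.
\end{lemma}
\begin{proof}
Every row satisfies $\sum_j\dist(p_{ij},A)\le1+ma_1\le2$. The claim is therefore immediate if $N\le m^{2-2/D}$. Assume the opposite, so that $\Psi\ge m$. Inactive states contribute at most $4Lm$ to $N\Delta(A)$. Active states have $n_i\le(4D+4)t_i$, so those with $t_i<\sqrt N\,m^{-1/D}$ contribute at most $C\Psi$. The number of pairs $(w,t)$ is $\lel1$. It thus suffices to fix a pair with $I\ne\emptyset$ and $t\ge\sqrt N\,m^{-1/D}$, and to prove
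\[
\sum_{e\in I\times[m]}\delta_e\lel\Psi.
\]

If $t|I|/w\le8L^2$, let $E=I\times[m]$. Otherwise let $E=E_0$. In the second case \eqref{c3} gives $tma_1\le8L^2$. Since $\delta_e\le\lambda_e+ta_1$, the cells outside $E$ then contribute at most $10L^2m$. It remains to bound the sum over $E$.

Put $n=|E|$, $\Lambda=t|G|\le\min\{N,mt\}$ and $\kappa=\max\{1,N/(mt)\}$. We have $n\lel mw/t$, $K\le2N/w$, $t\le2Lw$ and $b\ge\min\{1,t/m\}$. Together with the lower bounds on $t$ and $N$, these give
\begin{equation}\label{eq:book}
n\le m^2,\quad Kn\lel\kappa m^2,\quad K\lel\kappa m,\quad \kappa\Lambda\le N,\quad \nu/b\le m^2,\quad \kappa^2\le N/m^{2-2/D}.
\end{equation}
The second inequality is where the smaller number of cells pays for the windows.

The sign assumption gives $S=S^+$. By \eqref{c2} and Lemma~\ref{lem:dev}, $S^+\lel\sqrt K\sigma+K+\sqrt{KS^+}$. Solving this quadratic inequality,
\[
S^+\lel\sqrt K\sigma+K.
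\]
Let $y_e=\delta_e/\sqrt{1+\lambda_e}$, which is $\lel1$ by \eqref{eq:crude}. We have $|\lambda_e-t\beta_r|\ge\delta_e$ for every $r$, including when $\beta_r=-a_k$. By Lemma~\ref{lem:burst}(a), $I\subset G$ and $f_e^r=1$ on $E$. Hence, by \eqref{eq:W}, each factor of $S^+$ at a cell $e\in E$ is
\begin{equation}\label{eq:factor}
\gel\min\Big\{1,\frac{|\lambda_e-t\beta_r|}{\sqrt{1+\lambda_e}}\Big\}\gel y_e .
\end{equation}
Thus $\sum_Ey_e^D\lel S^+$. For any $E'\subset E$, the Cauchy--Schwarz and H\"older inequalities give
\begin{equation}\label{eq:holder}
\Big(\sum_{E'}\delta_e\Big)^2\lel n^{1-2/D}(S^+)^{2/D}\sum_{E'}(1+\lambda_e).
\end{equation}

Suppose first that $\sqrt K\sigma\le K$. Take $E'=E$, for which the last sum is at most $n+\Lambda$. Since $D\ge3$, \eqref{eq:book} gives
\begin{align*}
\Big(\sum_E\delta_e\Big)^2&\lel n^{2-4/D}(Kn)^{2/D}+\Lambda\,n^{1-3/D}(Kn)^{1/D}K^{1/D}\\
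&\lel\kappa^{2/D}\big(m^{4-4/D}+\Lambda m^{2-3/D}\big)\lel Nm^{2-2/D}.
\end{align*}

Suppose next that $\sqrt K\sigma>K$, so that $S^+\lel(K\nu b^{D-1})^{1/2}$. Let $E'=\{e\in E:\lambda_e\ge b/2\}$. Then $\sum_{E'}(1+\lambda_e)\le3\Lambda/b$, and \eqref{eq:holder} and \eqref{eq:book} give
\[
\Big(\sum_{E'}\delta_e\Big)^2\lel\Lambda\,n^{1-3/D}(Kn)^{1/D}(\nu/b)^{1/D}\lel\Lambda\kappa^{1/D}m^{2-2/D}\le Nm^{2-2/D}.
\]
On $E''=E\setminus E'$ we have $\lambda_e<b/2\le1/2$. By \eqref{eq:factor}, two factors of $S^+$ are $\gel b$ and the others are $\gel\delta_e$. Since $\nu\le\Lambda$,
\[
\sum_{E''}\delta_e^{D-2}\,b^{(5-D)/2}\lel\sqrt{K\Lambda}.
\]
If $D\ge5$, the power of $b$ is at least one. If $D\le4$, we use $\delta_e\lel b$. This follows from \eqref{eq:crude} when $b=1$, and from $\delta_e\le ta_k-\lambda_e$ when $b<1$. In both cases $\sum_{E''}\delta_e^J\lel\sqrt{K\Lambda}$. H\"older's inequality and \eqref{eq:book} now yield
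\[
\sum_{E''}\delta_e\lel n^{1-3/(2J)}(Kn\Lambda)^{1/(2J)}\lel m^{2-2/J}N^{1/(2J)}.\qedhere
\]
\end{proof}

For \textbf{power}, let $D=2k$ and let $A$ be any accepted candidate. The list containing each $a_l$ twice satisfies the assumptions of Lemma~\ref{lem:dist}, whatever $P$ is.

For \textbf{estimation}, let $D=2k-1$ and $P\in\mathcal P_k$. Since $A^\circ$ is accepted, the output $\hat A=(a_1,\dots,a_k)$ exists and satisfies $a_k\le a_k^\circ\le\max p_{ij}$. The $k$ disjoint intervals
\[
(-\infty,a_1),\ (a_1,a_2),\ \dots,\ (a_{k-1},a_k)
\]
therefore contain at most $k-1$ values of $P$, and one of them contains none. If it is the first, list $a_1$ once and each other $a_l$ twice. If it is $(a_l,a_{l+1})$, list $a_l$, $a_{l+1}$ and $-a_k$ once, and each remaining coordinate of $\hat A$ twice. Either list has length $2k-1$ and satisfies the assumptions of Lemma~\ref{lem:dist}.

In both problems the rounding error is at most $L^C\Psi/N$. For $N\ge R_D$, formula \eqref{eq:rate} gives $\Psi/N\le2\varepsilon(R_D/N)^{1/2}$. Also $L\le C\{\log(2m/\varepsilon)+\log(N/R_D)\}$. The error is thus at most $\varepsilon$ under the stated condition on $N$. \qed

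\bigskip\noindent
\textbf{Proof of Theorem \ref{thm:lower}.}
We construct two priors on $\mathcal Q$ whose paths are hard to distinguish. Write $\Hel^2(Q,Q')=\sum_x\{\sqrt{Q(x)}-\sqrt{Q'(x)}\}^2$. This quantity is subadditive over products, jointly convex, at most the $\chi^2$ divergence, and not increased by a Markov kernel. Total variation is at most $\Hel$.

For $d\ge3$, define $u,v\in[-1,1]^d$ by
\[
u_r=\cos\frac{(2r-1)\pi}{d},\qquad v_r=\cos\frac{2r\pi}{d},\qquad r=1,\dots,d.
\]
They have $\lceil d/2\rceil$ and $\lfloor d/2\rfloor+1$ distinct coordinates, respectively, and no value in common. The average of a trigonometric polynomial of degree below $d$ over $d$ equally spaced angles is its constant term. Hence both vectors sum to zero, and their power sums of degree below $d$ agree. By Newton's identities, every symmetric polynomial of degree below $d$ has the same value at $u$ and $v$.

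Let $U,V$ be uniformly random rearrangements of $u,v$. For $\lambda>0$ and $0<\rho\le1/2$, define laws on $\{0,1,\dots\}^d$ by
\[
Q_u=\E\bigotimes_{r=1}^d\Poi\big(\lambda(1+\rho U_r)\big),\qquad \Pi=\Poi(1)^{\otimes d},
\]
and define $Q_v$ in the same way. In the next two lemmas, constants depend only on $d$.

\begin{lemma}\label{lem:block}
(a) If $\lambda\rho^2\le1$, then $\Hel^2(Q_u,Q_v)\le C(\lambda\rho^2)^d$.
(b) If $\lambda\le1/2$, then pointwise $Q_u,Q_v\le e^d\Pi$ and $|Q_u-Q_v|\le\eta\Pi$, where $\eta=2e^d(2\lambda\rho)^d$.
\end{lemma}
\begin{proof}
Write $|x|=\sum_rx_r$. Since $u$ sums to zero, the density of $Q_u$ with respect to $\Poi(\lambda)^{\otimes d}$ is $\xi_u(x)=\E\prod_r(1+\rho U_r)^{x_r}$. Jensen's inequality, with $\log(1+z)\ge z-z^2$ for $|z|\le1/2$, gives $\xi_u(x)\ge e^{-\rho^2|x|}$. Put $\lambda'=\lambda e^{\rho^2}$, and let $U,U',V,V'$ be independent rearrangements of $u,u,v,v$. Then
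\begin{align*}
\chi^2(Q_v\|Q_u)&\le e^{d(\lambda'-\lambda)}\,\E_{x\sim\Poi(\lambda')^{\otimes d}}\{\xi_u(x)-\xi_v(x)\}^2\\
&=e^{d(\lambda'-\lambda)}\sum_{q\ge0}\frac{(\lambda'\rho^2)^q}{q!}\,\E\big\{\langle U,U'\rangle^q-2\langle U,V\rangle^q+\langle V,V'\rangle^q\big\}.
\end{align*}
For fixed $z$, $\E\langle U,z\rangle^q$ is a symmetric polynomial of degree $q$ in $u$. The expectations in the series thus vanish for $q<d$, and they are at most $4d^q$ otherwise. Since $\lambda'-\lambda\le2\lambda\rho^2$, part (a) follows.

For (b), all Poisson means are at most one, which gives $Q_u,Q_v\le e^d\Pi$. The coefficient of $\rho^q$ in $\xi_u(x)-\xi_v(x)$ vanishes for $q<d$, and its absolute value is at most $2\binom{|x|}q$. So $Q_u(x)=Q_v(x)$ for $|x|<d$. For $|x|\ge d$,
\[
|Q_u(x)-Q_v(x)|\le e^d\lambda^{|x|}\,\Pi(x)\cdot2\rho^d2^{|x|}\le\eta\Pi(x).\qedhere
\]
\end{proof}

Row sums must be exactly one, so we need to hide small entries behind a \emph{fixed} number of large ones.

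\begin{lemma}\label{lem:mask}
Choose $h\ge1$ of $B$ blocks uniformly at random. Draw the chosen blocks from $\Pi$ and the others from $Q_u$, independently, and call the joint law $F_u$. Define $F_v$ likewise. For sufficiently small $\lambda$,
\[
\Hel^2(F_u,F_v)\le CB^2\big(\eta^2/h+e^{-ch}\big).
\]
\end{lemma}
\begin{proof}
Take $\lambda$ so small that $Q_u(0)=Q_v(0)\ge1/2\ge\eta$. Let $\eta_0\le\eta$ be the mass of $(Q_u-Q_v)_+$, and let $\mathbf 1_0$ be the unit mass at zero. The probability measures
\[
Q_*=\frac{Q_u\wedge Q_v-(\eta-\eta_0)\mathbf 1_0}{1-\eta},\qquad Q'=\frac{(Q_u-Q_v)_++(\eta-\eta_0)\mathbf 1_0}{\eta}
\]
satisfy $Q_u=(1-\eta)Q_*+\eta Q'$, and both are at most $2e^d\Pi$. With $c_0=e^{-d}/4$, we can therefore write $\Pi=c_0Q_*+c_0Q'+(1-2c_0)\Pi'$ for a probability measure $\Pi'$.

Let $F_*$ be the row law with $Q_*$ in place of $Q_u$. By symmetry and the triangle inequality, it suffices to compare $F_u$ with $F_*$. Label each block by the component $Q_*$, $Q'$ or $\Pi'$ from which it is drawn. Under both laws, the number of labels $\Pi'$ is $h-g$ with $g\sim\Bin(h,2c_0)$. Given $g$, the number of labels $Q'$ is $Z\sim\Bin(g,1/2)$ under $F_*$. Under $F_u$ it is $Z$ plus an independent $\Bin(B-h,\eta)$ variable. Given the label counts, the arrangement is uniform and the blocks have the same law in both cases. It is thus enough to compare these counts.

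Since $\PP(Z=z-1)/\PP(Z=z)=z/(g-z+1)$, adding one Bernoulli$(\eta)$ variable to $Z$ changes its law by a squared Hellinger distance of at most
\[
\eta^2\,\E\frac{(2Z-g-1)^2}{(g-Z+1)^2}+2^{-g}\le\frac{C\eta^2}{g+1}+2^{-g}.
\]
Here we used $\E(2Z-g-1)^2=g+1$ on the event $Z\le3g/4$. Its complement has probability at most $e^{-g/8}$, and the ratio is always at most $(g+1)^2$. Convolution does not increase Hellinger distance. By the triangle inequality, adding $B-h$ such variables therefore multiplies the bound by at most $B^2$. Finally, $\E(g+1)^{-1}\le C/h$ and $\E2^{-g}=(1-c_0)^h$.
\end{proof}

Let $R'$ and $R''$ be the two terms of \eqref{eq:rate}. A longer path contains a shorter one, so we may take $N=\lfloor cR_D\rfloor$. Set $\rho=C_3\varepsilon$. We choose $C_3$ large, then $\varepsilon_0$ and $c$ small, and then $m_0$ large. Each prior has independent rows. We describe the $u$-prior; the $v$-prior uses $v$ in its place. Consider first a table of counts that, given $P$, are independent $\Poi(tp_{ij})$ variables.

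\emph{Case $R'\ge R''$.} Take $d=D$ and $t=5N/m$. Divide each row into $m/d$ blocks, and fill each block with an independent copy of $((1+\rho U_r)/m)_{r\le d}$. With $\lambda=t/m$, we have $\lambda\rho^2\le1$ for large $m$. By Lemma~\ref{lem:block}(a), the squared Hellinger distance between the two laws of the table is at most
\[
Cm^2(N\varepsilon^2/m^2)^D=C(N/R')^D.
\]

\emph{Case $R''>R'$.} This forces $D\ge6$ and $H=2D-5$, so $R''\ge m^{12/7}$. Put $z=R''/m^2$. Then $\varepsilon^{-2}=(z^Hm^2)^{1/(D-2)}$, and $R''>R'$ gives $z\le m^{-4/(D(D-3))}$. Hence $N=o(m^2)$, uniformly in $\varepsilon$.

Take $d=D-2$, $h=\lceil N/m\rceil$ and $t=2hd$. In each row, choose $h$ of the $m/d$ blocks uniformly and set their entries to $1/t$. Fill the other blocks with independent copies of $((1+\rho U_r)/(2(m-hd)))_{r\le d}$. Here $\lambda=hd/(m-hd)\le CN/m^2=o(1)$. By Lemma~\ref{lem:mask} and $H=2d-1$, the squared Hellinger distance between the tables is at most
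\[
Cm^3\Big\{\frac mN\Big(\frac{N\varepsilon}{m^2}\Big)^{2d}+e^{-h/C}\Big\}=C(N/R'')^H+o(1).
\]

In both cases the priors are supported on $\mathcal Q$. For small $c$ and large $m$, the tables are within total variation $1/8$.

We next pass from tables to paths. With prior probability $1-o(1)$, every entry of $P^2$ is at most $3/m$. This is immediate in the first case. In the second, all entries of $P$ are at most $1/t$ and have prior mean $1/m$. Given row $i$, the terms $p_{il}p_{lj}$, $l\ne i$, are independent and at most $t^{-2}$, and their sum has mean at most $1/m$. The sum exceeds $2/m$ with probability at most $e^{-t^2/(3m)}$. Since $t$ is at least a constant multiple of $m^{5/7}$, a union bound applies, and also $p_{ii}p_{ij}\le1/m$.

When $P^2\le3/m$ entrywise, the numbers of departures from a state at even and at odd times are each stochastically at most $1+\Bin(\lceil N/2\rceil,3/m)$. Since $N/(m\log m)\to\infty$, we have $\max_in_i\le4N/m$ with probability $1-o(1)$.

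Generate the chain from independent i.i.d.\ lists of successors, one list for each state, as in \cite{Bil}. Reveal an independent $\Poi(t)$ number of entries at the start of each list. Their counts form the table above. Given the table, their order is uniform and does not depend on $P$. Since $t\ge5N/m$, the revealed entries determine the whole path with probability $1-o(1)$. The two laws of the path are therefore within total variation $1/4$ for large $m$.

It remains to check separation. Distinct values of the blocks built from $u$ and $v$ differ by at least $\rho/(Cm)$. Each occurs at least $m/C$ times in every row of the corresponding matrix. In the second case, the value $1/t$ is at least four times the others and carries half of each row. Surround these values by disjoint intervals, of radius $\rho/(Cm)$ and $1/(2t)$ respectively. If a set $A$ misses the interval around a value of $P$, then $\Delta(A)\ge\min\{\rho/C,1/4\}>\varepsilon$, by the choice of $C_3$ and $\varepsilon_0$.

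If $D=2k$, the $u$-matrices have $k$ values and the $v$-matrices have $k+1$. The latter thus have $\Delta_k>\varepsilon$. If $D=2k-1$, both kinds have $k$ values, and together they have more than $k$. No set of at most $k$ points then has error at most $\varepsilon$ for both kinds. In either problem, the two average error probabilities sum to at least $3/4$, so one of them exceeds $1/3$. \qed

\bigskip\noindent
\textbf{Proof of Proposition \ref{prop:lrt}.}
Let $h=\lceil N/m\rceil$. Both matrices are circulant. Each row of $P_0$ has $h$ entries equal to $1/(2m)+1/(2h)$, and its other entries equal $1/(2m)$. Each row of $P_1$ has $\lfloor m/(2k)\rfloor$ copies of $((1+v_r/2)/m)_{r\le 2k}$, with $v$ as above for $d=2k$, and its other entries equal $1/m$. The interval argument above gives $\Delta_k\ge c$ under $P_1$.

Both chains have the uniform stationary distribution $\pi$, and their $1/8$-mixing time $\tau$ is at most $3$. For a stationary ergodic chain and $0\le x\le1$, Theorem 3.1 of \cite{CLLM} gives
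\[
\PP(|n_i-N\pi_i|\ge xN\pi_i)\le C\exp\{-x^2N\pi_i/(72\tau)\}.
\]
Hence $\max_i|n_i/h-1|\to0$ in probability under both chains. We again generate them from lists of successors.

Under $P_1$, let $r=\max_in_i$, which is at most $m$ with probability tending to one. Take $Q\in\mathcal P_2$ whose row $i$ is uniform on $r$ states that include all observed successors of $i$. Then
\[
\Gamma_k/2\le\ell(\hat P)+N\log r\le\sum_{i,j}n_{ij}(n_{ij}-1)+N\log\frac{r}{\min_in_i}.
\]
The last term is $o_p(N)$. When $r\le2h$, the sum is at most the total number of ordered equal pairs among the first $2h$ entries of each list. This number has mean at most $6h^2=o(N)$. Thus $\Gamma_k=o_p(N)$.

Under $P_0$, fix $x\in\{1,\dots,k+1\}$. Count the cells that occur exactly $x$ times among the first $h$ entries of their lists. The count of each of the $mh$ large entries converges in law to $\Poi(1/2)$, so this number has mean at least $cN$. Its variance is at most $CN$ by the Efron--Stein inequality. Passing to the actual counts changes at most $\sum_i|n_i-h|=o_p(N)$ cells. With probability tending to one, each $x\le k+1$ therefore equals $n_{ij}$ in at least $cN$ cells.

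Kullback--Leibler divergence dominates squared Hellinger distance. For every $Q\in\mathcal P_k$, this gives
\[
\ell(\hat P)-\ell(Q)\ge\sum_{i,j}\big(\sqrt{n_{ij}}-\sqrt{n_iq_{ij}}\big)^2.
\]
The numbers $\sqrt{hq_{ij}}$ take at most $k$ values, so one of $\sqrt1,\dots,\sqrt{k+1}$ is at distance at least $c$ from all of them. Since $n_i/h\to1$ uniformly, it is at distance at least $c/2$ from all $\sqrt{n_iq_{ij}}$. The sum is therefore at least $cN$, simultaneously for all $Q\in\mathcal P_k$. \qed

\end{document}
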